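# Worst-Case Convergence Rates of the Coope–Price Modified BFGS Algorithm with Armijo-Goldstein Steplengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coope and Price keep the BFGS matrices positive definite under Armijo-Goldstein line searches by adding a multiple of the step to the gradient difference. This correction is not affine invariant. We show that, in the worst case, it reduces the algorithm to the speed of steepest descent on problems which the unmodified BFGS algorithm solves quickly. For every $q>1$ there is a convex $C^2$ function of two variables on which BFGS converges linearly from all initial data, while the modified algorithm, from suitable initial data, has error of exact order $k^{-q}$. For every large $\kappa$ and small $\varepsilon$ there are a smooth strongly convex function with condition number at most $\kappa$ and initial data from which the two algorithms need $O(\log(\kappa/\varepsilon))$ and $\Omega(\kappa\log(1/\varepsilon))$ iterations, respectively, to reduce the error by the factor $\varepsilon$. The slow runs exist for all Goldstein constants and accept the unit steplength throughout. An invariant form of the correction retains the BFGS bounds.

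**Key words:** BFGS methods, Armijo-Goldstein line search, Affine invariance, Rate of convergence.

## 1. Introduction

Consider the unconstrained problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

and the iteration

$$x_{k+1}=x_k-\lambda_kB_k^{-1}g_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{s_k^Tz_k}, \tag{1.2}$$

where $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. Put $y_k=g_{k+1}-g_k$ and $\delta_k=-g_k^Ts_k$. All steplengths $\lambda_k>0$ in this paper satisfy the Armijo-Goldstein conditions

$$\alpha_1\delta_k\le f(x_k)-f(x_{k+1})\le\alpha_2\delta_k,\qquad 0<\alpha_1<\tfrac12<\alpha_2<1. \tag{1.3}$$

The BFGS algorithm takes $z_k=y_k$. For nonconvex $f$, (1.3) does not imply $s_k^Ty_k>0$, but it does imply

$$\sigma_k:=2\,(f(x_{k+1})-f(x_k)+\delta_k)\ge2(1-\alpha_2)\delta_k>0. \tag{1.4}$$

Coope and Price [4] therefore enforce $s_k^Tz_k=\sigma_k$ by taking

$$z_k=y_k+\frac{\sigma_k-s_k^Ty_k}{s_k^Ts_k}\,s_k. \tag{1.5}$$

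**Algorithm (CP)**

1° Choose $x_1$ and a symmetric positive definite $B_1$, and let $k=1$.

2° Stop if $g_k=0$.

3° Take $\lambda_k=1$ if this satisfies (1.3); otherwise take any $\lambda_k$ which does.

4° Form $x_{k+1}$ and $B_{k+1}$ by (1.2) and (1.5), replace $k$ by $k+1$, and return to 2°.

On strictly convex quadratics Algorithm (CP) is the BFGS algorithm. Deng and Li [6], using the technique of Byrd and Nocedal [3], proved that it converges globally and superlinearly on uniformly convex functions with Lipschitz Hessian. These facts suggest that the correction is harmless. However, (1.5) uses the Euclidean inner product, so Algorithm (CP), unlike BFGS, depends on the choice of coordinates. We ask how much speed can be lost in this way.

For comparison we also consider **Algorithm (CP′)**, in which (1.5) is replaced by

$$z_k=\begin{cases}(\sigma_k/s_k^Ty_k)\,y_k,& s_k^Ty_k\ge\sigma_k/2,\\[2pt] 2y_k-\delta_k^{-1}(\sigma_k-2s_k^Ty_k)\,g_k,&\text{otherwise.}\end{cases} \tag{1.6}$$

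This choice also gives $s_k^Tz_k=\sigma_k$, and it is affine invariant. For convex $f$ only the first case occurs. Its ingredients are known: the scaling of $y_k$ by function values goes back to Biggs [2] and Yuan [16], and the second case is a form of Powell's damping [13].

We show that the whole advantage over steepest descent can be lost. On smooth convex functions with bounded level sets, Algorithm (CP) satisfies the usual error bounds of steepest descent (Theorem 2.2). The bound for strongly convex functions is attained up to constants, and the exponent in the bound for convex functions is best possible. Both facts hold on functions of two variables for which BFGS and Algorithm (CP′) are exponentially faster (Theorems 2.3 and 2.4). The slow runs use unit steps, so they do not depend on how the line search is implemented. Their initial data are specially chosen, and we make no claim about typical runs.

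Other corrections along $s_k$ were proposed by Zhang, Deng and Chen [17] and by Wei, Li and Qi [15]. Zhang and Xu [18] allow general directions, including the invariant choice $y_k$. We know of no earlier proof that such a correction can destroy linear convergence.

For BFGS itself, Jin, Jiang and Mokhtari [9] give global rates for strongly convex functions, Jin and Mokhtari [10] give invariant rates for strongly self-concordant functions, and Ding et al. [8] treat smooth convex functions. The bounds in [9, 10] involve the trace of the initial matrix and exclude singular minimizers. Our comparison needs a logarithmic dependence on $B_1$, as in the local theory of Rodomanov and Nesterov [14], and must allow a singular minimizer. Theorem 2.1 supplies such a bound.

Cycles modulo a symmetry are a familiar source of nonconvex counterexamples for BFGS [5, 7, 11]. Ours lies in a convex trough, a smooth relative of the function $a|u|+v$ used by Asl and Overton [1] for limited-memory BFGS.

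## 2. Main Results

We write $x_*$ for a minimizer, $t_k=f(x_k)-f(x_*)$ and $\gamma_k=g_k^TB_k^{-1}g_k$. Thus $\delta_k=\lambda_k\gamma_k$, and the matrix subtracted in (1.2) is $g_kg_k^T/\gamma_k$. In proving upper bounds we may assume that the algorithm has not terminated. Two assumptions will be used. The first implies the hypotheses of [6].

**Assumption A.** $f\in C^2(R^n)$, $mI\preceq\nabla^2f\preceq MI$ with $m>0$, and $\nabla^2f$ is Lipschitz continuous on bounded sets.

**Assumption B.** $f\in C^2(R^n)$ is convex and has a unique minimizer. There are $K\ge1$ and positive definite matrices $W(t)$, $t>0$, such that, whenever $f(x)-f(x_*)=t>0$,

(i) $K^{-1}W(t)\preceq\nabla^2f(x)\preceq W(t)$;

(ii) $w^TW(t)w\le Kt$ if $f(x+w)\le f(x)$;

(iii) $(t'/t)W(t)\preceq W(t')\preceq W(t)$ for $0<t'\le t$.

Assumption B says that $f$ is well conditioned at each level in suitable coordinates. It is affine invariant and allows $\nabla^2f(x_*)$ to be singular. We begin with two lemmas, the first of which is Powell's trace and determinant argument [12].

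**Lemma 2.1.** *Suppose that $\beta^{-1}MI\preceq B_1\preceq\beta MI$, and that $s_j^Tz_j\ge(1-\alpha_2)\delta_j$ and $\|z_j\|^2\le2Ms_j^Tz_j$ for all $j$. Then*

$$\operatorname{tr}B_{k+1}+\sum_{j=1}^k\frac{\|g_j\|^2}{\gamma_j}\le M(n\beta+2k),\qquad \prod_{j=1}^k\lambda_j\ge\frac{(1-\alpha_2)^k}{\beta^n(n\beta+2k)^n}. \tag{2.1}$$

*Proof.* Taking traces in (1.2) gives the first inequality. The second follows from the first and from

$$\frac{\det B_{j+1}}{\det B_j}=\frac{s_j^Tz_j}{s_j^TB_js_j}=\frac{s_j^Tz_j}{\lambda_j\delta_j}\ge\frac{1-\alpha_2}{\lambda_j}.\qquad\square$$

**Lemma 2.2.** *Let Assumption B hold and put $K_1=64K^3$. Let $t=f(x)-f(x_*)>0$, $f(x+w)\le f(x)$ and $y=\nabla f(x+w)-\nabla f(x)$. Then*

$$y^TW(t)^{-1}y\le w^Ty,\qquad w^TW(t)w\le K_1\big[f(x)-f(x+w)+\nabla f(x+w)^Tw\big]. \tag{2.2}$$

*Proof.* By (i), (iii) and continuity, $0\preceq\nabla^2f\preceq W(t)$ on the segment from $x$ to $x+w$. Hence $y=Gw$ with $0\preceq G\preceq W(t)$, which gives the first inequality.

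Let $\phi(\tau)=f(x+\tau w)-f(x_*)$. By (ii), $\phi''\le Kt$ on $[0,1]$. Since $\phi(1)\ge0$, we get $\phi'(0)\ge-2Kt$. On $[0,1/(4K)]$ we therefore have $\phi\ge t/2$, and so $\phi''\ge w^TW(t)w/(2K)$. The bracket in (2.2) equals $\int_0^1\tau\phi''(\tau)\,d\tau$, and the second inequality follows. $\square$

**Theorem 2.1.** *Let Assumption B hold, and let $\beta^{-1}W(t_1)\preceq B_1\preceq\beta W(t_1)$ with $\beta\ge3$. There is a constant $C=C(n,K,\alpha_1,\alpha_2)$ such that BFGS and Algorithm (CP′), with any steplengths satisfying (1.3), give*

$$t_{k+1}\le\varepsilon t_1\qquad\text{for all }\varepsilon\in(0,1)\text{ and }k\ge C\log(\beta/\varepsilon).$$

*Proof.* Both algorithms are invariant under linear changes of variables and under a common scaling of $f$ and $B_1$. We may thus assume that $t_1=1$ and $W(1)=I$, so that $tI\preceq W(t)\preceq I$ for $t\le1$. Convexity gives $\sigma_k\le2s_k^Ty_k$. Hence, by (1.4) and (2.2), both algorithms satisfy

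$$s_k^Tz_k\ge(1-\alpha_2)\delta_k,\qquad z_k^TW(t_k)^{-1}z_k\le2s_k^Tz_k. \tag{2.3}$$

In particular Lemma 2.1 applies with $M=1$.

Let $\Lambda\ge1$ be a constant to be fixed below. For $0\le\tau\le1$ put

$$B_k^\tau=B_k-\tau g_kg_k^T/\gamma_k\succeq0,\qquad Q_k^\tau=B_k^\tau+\Lambda W(t_k),$$

$$\psi_k(\tau)=\max_w\Big\{f(x_k)-f(x_k+w)-\frac{w^TB_k^\tau w}{2\Lambda}\Big\}>0.$$

Write $Q_k=Q_k^0$ and $\psi_k=\psi_k(0)$, and let

$$\theta_k=g_k^TQ_k^{-1}g_k/\gamma_k\in(0,1),\qquad \ell_k=-\log(1-\theta_k)\ge\theta_k.$$

The maximum is attained, and a maximizer $w$ satisfies $f(x_k+w)\le f(x_k)$ and $\nabla f(x_k+w)=-B_k^\tau w/\Lambda$. Thus $\psi_k(\tau)$ equals the bracket in (2.2) plus $w^TB_k^\tau w/(2\Lambda)$, and so $w^TQ_k^\tau w\le K_1\Lambda\psi_k(\tau)$. The Cauchy–Schwarz inequality and the Sherman–Morrison formula give

$$(g_k^Tw)^2\le\frac{\theta_k\gamma_k}{1-\tau\theta_k}\,K_1\Lambda\,\psi_k(\tau). \tag{2.4}$$

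We use (2.4) twice. For $\tau=0$, convexity gives $\psi_k\le-g_k^Tw$, whence $\gamma_k\ge\psi_k/(K_1\Lambda\ell_k)$. Next, $\psi_k(\tau)$ is a maximum of affine functions of $\tau$ over a compact set. It is therefore Lipschitz continuous, with derivative $(g_k^Tw)^2/(2\Lambda\gamma_k)$ almost everywhere. Integrating (2.4) gives $\psi_k(1)\le\psi_k\exp(K_1\ell_k)$.

Since $B_k^1s_k=0$ and $B_{k+1}\succeq B_k^1$, we have

$$\psi_{k+1}\le\psi_k(1)-(t_k-t_{k+1})\le\psi_k(1)-\alpha_1\lambda_k\gamma_k.$$

Consequently

$$\psi_{k+1}\le\psi_k\exp(K_1\ell_k)(1-\xi_k),\qquad \xi_k:=\frac{\alpha_1\lambda_k\exp(-K_1\ell_k)}{K_1\Lambda\ell_k}. \tag{2.5}$$

By (iii), (2.3) and $Q_k^1\succeq\Lambda W(t_k)$,

$$\det Q_{k+1}\le\det\Big(Q_k^1+\frac{z_kz_k^T}{s_k^Tz_k}\Big)\le(1+2/\Lambda)(1-\theta_k)\det Q_k.$$

Hence $\Psi_k=\log\psi_k+(K_1+1)\log\det Q_k$ satisfies

$$\Psi_{k+1}\le\Psi_k-\ell_k-\xi_k+2(K_1+1)/\Lambda. \tag{2.6}$$

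Let $k\ge\log\beta$. By (2.1), the geometric mean of $\lambda_1,\dots,\lambda_k$ is at least a constant $c=c(n,\alpha_2)>0$. Let $S$ be the arithmetic mean of $\ell_j+\xi_j$ over $j\le k$. The definition of $\xi_j$ and the arithmetic–geometric mean inequality give

$$S^2\exp(K_1S)\ge\frac{\alpha_1c}{K_1\Lambda}.$$

Thus $S\ge c'\Lambda^{-1/2}$ with $c'=c'(n,K,\alpha_1,\alpha_2)>0$. Fix $\Lambda$ so that $c'\Lambda^{-1/2}\ge(2K_1+3)/\Lambda$. Then (2.6) yields $\Psi_{k+1}\le\Psi_1-k/\Lambda$.

It remains to compare $\Psi_{k+1}$ with $t=t_{k+1}$. We have $\det Q_{k+1}\ge t^n$ and, by (ii), $\|x_*-x_{k+1}\|^2\le K$. The choice $w=t(x_*-x_{k+1})/(K(n\beta+2k))$, together with convexity and (2.1), gives

$$\psi_{k+1}\ge \frac{t^2}{2K(n\beta+2k)}.$$

Since $\psi_1\le1$, we obtain

$$(2+n(K_1+1))\log t\le-\frac k\Lambda+n(K_1+1)\log(\beta+\Lambda)+\log(2K(n\beta+2k)),$$

and the theorem follows. $\square$

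For Algorithm (CP) the argument breaks down at the second inequality of (2.3). Its Euclidean analogue remains true, and the standard arguments (compare [8, 9, 12]) give the following bounds.

**Theorem 2.2.** *Let $f\in C^2(R^n)$ be convex, and let $\{f\le f(x_1)\}$ have finite diameter $\Delta$. Suppose that $\nabla^2f\preceq MI$ within distance $\Delta$ of this set, and that $\beta^{-1}MI\preceq B_1\preceq\beta MI$. Then Algorithm (CP) satisfies*

$$t_{k+1}\le CM\Delta^2/k,\qquad C=C(n,\beta,\alpha_1,\alpha_2).$$

*Under Assumption A it also satisfies $t_{k+1}\le\exp(-km/(CM))\,t_1$.*

*Proof.* The function $f(x)-g_j^Tx$ is minimized at $x_j$. Its value at $x_{j+1}-y_j/M$ is at least $\|y_j\|^2/(2M)$ below its value at $x_{j+1}$. Hence $\|y_j\|^2\le M\sigma_j$. Also $\sigma_j\le M\|s_j\|^2$. Since $z_j$ and $y_j$ have the same component orthogonal to $s_j$,

$$\|z_j\|^2\le\|y_j\|^2+\sigma_j^2/\|s_j\|^2\le2M\sigma_j.$$

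Lemma 2.1 and the arithmetic–geometric mean inequality now give $\sum_{j\le k}\delta_j/\|g_j\|^2\ge ck/M$ with $c=c(n,\beta,\alpha_2)>0$. We have $t_j\le\Delta\|g_j\|$ and, under Assumption A, $2mt_j\le\|g_j\|^2$. These imply, respectively,

$$\frac1{t_{j+1}}-\frac1{t_j}\ge\frac{\alpha_1\delta_j}{\Delta^2\|g_j\|^2},\qquad \log\frac{t_j}{t_{j+1}}\ge\frac{2m\alpha_1\delta_j}{\|g_j\|^2}.$$

Summation completes the proof. $\square$

We now turn to lower bounds. Let $n=2$, $x=(u,v)^T$ and $s=(d,e)^T$. Consider the trough $\Phi(u)+v$, where $\Phi$ is even and convex. The *model iteration* on this function is (1.2) with $\lambda_j=1$ and

$$z_j=y_j+(\sigma_j-s_j^Ty_j)\,(0,1/e_j)^T. \tag{2.7}$$

This is the limit of (1.5) as the $u$-axis is compressed. It defines a map $T:(u_j,B_j)\mapsto(u_{j+1},B_{j+1})$ wherever $e_j\ne0$ and $\sigma_j>0$.

The second component of $y_j$ is zero, so the BFGS update would decrease the $(2,2)$ entry of $B_j$ at every step. The second component $\zeta_j$ of $z_j$ adds $\zeta_j^2/\sigma_j$ to this entry. We shall find a cycle on which the gains and losses balance, so that the iteration never learns that the trough is flat.

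Write the quadratic form of a positive definite $B$ as $Dhd^2+(e-\mu d)^2/h$, where $h>0$ and $D=\det B$. Drop the index $j$, mark the index $j+1$ by $+$, and suppose that all $d_j,e_j$ are nonzero. The equation $Bs=-g$ reads

$$e=\mu d-h,\qquad \Phi'(u)=-\mu-Dhd.$$

In two dimensions $B_+$ is determined by $D_+=D\sigma/\delta$ and $B_+s=z$. The latter equation is equivalent to its second component, $e=\mu_+d+h_+\zeta$, together with $s^TB_+s=\sigma$. Finally, (2.7) says that $\sigma=d(\Phi'(u_+)-\Phi'(u))+e\zeta$. After eliminating $\mu=(e+h)/d$, the model iteration is therefore equivalent to $u_+=u+d$ and

$$\delta+e=-d\,\Phi'(u),\qquad \sigma=2(\Phi(u_+)-\Phi(u)+\delta+e), \tag{2.8}$$

$$\delta=h(1+Dd^2),\qquad D_+\delta=D\sigma,\qquad \sigma=h_+(D_+d^2+\zeta^2), \tag{2.9}$$

$$\zeta(e+h_+)=\sigma-\delta+h_+D_+dd_+,\qquad e_+=\frac{d_+}{d}(e-h_+\zeta)-h_+. \tag{2.10}$$

The cycle will come from a solution of the following system.

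**Lemma 2.3.** *The polynomials*

$$\begin{aligned}
P_1&=h(p+a^2)-p-1,\\
P_2&=h(r^2p+1)-r^2p-b^2,\\
P_3&=b\,[r(1+ah)+h-b-2]-2rp,\\
P_4&=a\,[h+b+r(ah+2h-1)]-2hr^2p,\\
P_5&=(r-1)h(ar+1)+r(r-b-b^2)-b-rp(1+r^2)
\end{aligned}$$

*have a common zero $w=(a,b,h,p,r)$ with $\|w-w_0\|_\infty<4\cdot10^{-6}$, where*

$$w_0=(1.09329,\ 0.59826,\ 0.87952,\ 0.42557,\ 3.18953).$$

*Proof.* Let

$$Y=10^{-3}\begin{pmatrix}488&-146&-36&9&5\\-208&53&153&46&-52\\43&176&40&-10&-8\\79&41&-43&8&-26\\1175&-542&243&-359&151\end{pmatrix}.$$

Substitution gives $10^6P(w_0)=(2.7,\,2.9,\,16.4,\,21.0,\,10.3)$ to within $0.1$ in each entry, and

$$\|YP(w_0)\|_\infty<3\cdot10^{-6},\qquad\|I-YP'(w_0)\|_\infty<0.04,\qquad\|Y\|_\infty<2.5.$$

Each $P_i$ has degree at most $4$, and the absolute values of its coefficients sum to at most $10$. On the cube $\|w-w_0\|_\infty\le10^{-5}$ all variables lie in $(0,3.2)$. Hence on this cube

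$$\|P'(w)-P'(w_0)\|_\infty\le10\cdot12\cdot3.2^2\cdot10^{-5}<0.013.$$

Thus $w\mapsto w-YP(w)$ maps the cube into itself with Lipschitz constant less than $0.08$. Its fixed point lies within $3\cdot10^{-6}/0.92$ of $w_0$. It is a zero of $P$, because $\|I-YP'(w_0)\|_\infty<1$ makes $Y$ nonsingular. $\square$

**Lemma 2.4.** *There is an even function $\Phi\in C^\infty(R)$, with $\Phi''>0$ and with $\Phi(u)=u^2$ for large $|u|$, for which $T$ has an orbit $\bar X_j=(u_j,B_j)$ of period four with the following properties:*

(1) *$\sigma_j=\delta_j$ and $|u_j|<1.4$ for all $j$;*

(2) *$0.2<e_j<0.3$ for odd $j$, and $-3.3<e_j<-3.2$ for even $j$;*

(3) *the derivative of $T^4$ at $\bar X_1$ has no eigenvalue of modulus one.*

*Proof.* Take $(a,b,h,p,r)$ from Lemma 2.3. Put $D_j=1$, $\sigma_j=\delta_j$ and

$$\begin{aligned}
&d_1=\sqrt p,&&h_1=1,&&\zeta_1=a,&&\delta_1=1+p,&&2e_1=ah-1+(h+b)/r,\\
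&d_2=r\sqrt p,&&h_2=h,&&\zeta_2=b,&&\delta_2=r^2p+b^2,&&2e_2=b-h-r(1+ah).
\end{aligned}$$

Let $u_1=-(d_1+d_2)/2$ and $u_2=u_1+d_1$. Extend these data by $u_{j+2}=-u_j$ and $d_{j+2}=-d_j$, the other listed quantities having period two.

The equations (2.9) reduce to $P_1=P_2=0$. The first equation of (2.10) reduces to $P_3=P_4=0$, and the second holds identically. The equation $P_5=0$ says that $\delta_1+\delta_2+2e_1+2e_2=0$. Hence, for even $\Phi$, (2.8) holds for all $j$ provided that

$$\Phi'(u_j)=-\frac{\delta_j+e_j}{d_j}\quad(j=1,2),\qquad\frac{\Phi(u_2)-\Phi(u_1)}{d_1}=-\frac{\delta_1/2+e_1}{d_1}. \tag{2.11}$$

To within $10^{-3}$, the last quotient is $-1.418$ and the other values are as follows.

| $j$ | $u_j$ | $d_j$ | $e_j$ | $\delta_j$ | $\Phi'(u_j)$ |
|---|---|---|---|---|---|
| 1 | −1.3665 | 0.6524 | 0.2124 | 1.4256 | −2.5109 |
| 2 | −0.7142 | 2.0807 | −3.2689 | 4.6873 | −0.6817 |

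Thus $u_1<u_2<0$ and $\Phi'(u_1)<\Phi'(u_2)<0$, and the prescribed mean of $\Phi'$ on $[u_1,u_2]$ lies strictly between its end values. For any $R>0$ we can therefore choose a smooth odd function $\Phi'$ with positive derivative which satisfies (2.11), has slope $R$ at $u_1$ and $u_2$, and equals $2u$ for large $|u|$. A suitable primitive $\Phi$ has all the stated properties except possibly (3). We show that (3) holds when $R$ is large.

First linearize (2.9), (2.10) and the second equation of (2.8) along the orbit, *keeping all $u_j$ fixed*. With dots denoting variations and $H=\dot h/h$, we get

$$\begin{gathered}
\dot\delta=\delta H+hd^2\dot D,\qquad\dot\sigma=2(\dot\delta+\dot e),\qquad\dot D_+=\dot D+(\dot\sigma-\dot\delta)/\delta,\\
\delta H_++2h_+\zeta\dot\zeta=\dot\sigma-h_+d^2\dot D_+,\\
h_+(\zeta-dd_+)H_++(e+h_+)\dot\zeta=\dot\sigma-\dot\delta+h_+dd_+\dot D_+-\zeta\dot e,\\
\dot e_+=(d_+/d)(\dot e-h_+\dot\zeta-h_+\zeta H_+)-h_+H_+.
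\end{gathered} \tag{2.12}$$

The two middle lines form a linear system for $(H_+,\dot\zeta)$. Its determinant is $2.00\ldots$ for $j=1$ and $-12.97\ldots$ for $j=2$. So (2.12) defines linear maps $N_j:(H,\dot D,\dot e)\mapsto(H_+,\dot D_+,\dot e_+)$. Inserting the enclosure of Lemma 2.3 gives, to within $10^{-3}$ in each entry,

$$N_1=\begin{pmatrix}-1.164&-1.698&-1.674\\1&1.299&1.403\\-1.439&2.637&4.164\end{pmatrix},\qquad N_2=\begin{pmatrix}1.189&0.084&0.103\\1&1.812&0.427\\-1.105&-0.232&-0.483\end{pmatrix},$$

and, to within $0.01$ in each coefficient,

$$\det(\tau I-N_2N_1)=\tau^3+0.15\tau^2-0.95\tau+0.71.$$

This cubic is positive at $\tau=\pm1$, so $\pm1$ are not roots and there is a real root below $-1$. The product of the roots has modulus less than one, so the other two cannot be a conjugate pair on the unit circle. Hence $N_2N_1$ has no eigenvalue of modulus one.

Let $\iota(u,B)=(-u,JBJ)$, where $J=\operatorname{diag}(-1,1)$. This reflection commutes with $T$, so $T^4=(\iota T^2)^2$. Suppose that (3) fails along a sequence $R\to\infty$. For each such $R$, the full linearization of (2.8)–(2.10) has a complex solution, coming from an eigenvector of $(\iota T^2)'(\bar X_1)$, with

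$$(\dot u_{j+2},H_{j+2},\dot D_{j+2},\dot e_{j+2})=\tau\,(-\dot u_j,H_j,\dot D_j,\dot e_j),\qquad|\tau|=1.$$

These variations do not all vanish, because $d_j=u_{j+1}-u_j$ and $\mu_j=(e_j+h_j)/d_j$. Normalize their largest modulus to be one. Then $\dot d_j,\dot\delta_j,\dot\sigma_j,\dot\zeta_j$ are bounded independently of $R$.

The number $R$ occurs only in the linearization of the first equation of (2.8), namely

$$R\,d_j\dot u_j=-\dot\delta_j-\dot e_j-\Phi'(u_j)\dot d_j.$$

Hence $\dot u_j=O(1/R)$. A subsequence therefore converges to a nonzero solution of (2.12) whose multiplier over two steps has modulus one. This contradicts the property of $N_2N_1$ proved above. $\square$

We fix this $\Phi$. The next lemma carries the cycle over to Algorithm (CP) in a narrow, slowly varying trough. Its proof is the Lyapunov–Perron argument.

**Lemma 2.5.** *There is $\nu\in(0,1/8)$, depending only on $\alpha_1,\alpha_2$, with the following property. Let $f$ be $C^1$ for $v>0$, let $A,L,E$ be positive continuous functions on $(0,\infty)$, and let $v_1>0$. Suppose that for every $v\in(0,2v_1]$:*

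(a) *$A(v)\le\nu L(v)$ and $L(v)\le\nu v$;*

(b) *$A(v')/A(v)$, $L(v')/L(v)$ and $E(v')/E(v)$ are within $\nu$ of $1$ when $|v'-v|\le4L(v)$;*

(c) *the gradient of $F_v(U,V)=f(A(v)U,\,v+L(v)V)/E(v)$ is within $\nu$ of $(\Phi'(U),1)^T$ on $[-4,4]^2$.*

*Then there are $u_1$ and $B_1$ such that Algorithm (CP), started at $(u_1,v_1)$, accepts $\lambda_k=1$ and has $v_k>0$ and $|u_k|\le2A(v_k)$ for all $k$. For odd $k$,*

$$v_k\le v_{k+1}\le v_k+L(v_k),\qquad 2L(v_k)\le v_k-v_{k+2}\le4L(v_k). \tag{2.13}$$

*Moreover $B_1$ lies between two absolute positive multiples of $\operatorname{diag}(E/A^2,E/L^2)$, evaluated at $v_1$.*

*Proof.* Put $S_k=\operatorname{diag}(A(v_k),L(v_k))$ and

$$X_k=\big(u_k/A(v_k),\ S_kB_kS_k/E(v_k)\big).$$

In the variables $(U,V)$, a unit step with the update (1.2), (1.5) becomes a unit step for $F_{v_k}$ with the update (1.2), (2.7), except that $(0,1/e)$ is replaced by

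$$\frac{(A^2d,\ L^2e)}{A^2d^2+L^2e^2}.$$

Passing to $X_{k+1}$ requires a further rescaling by the ratios in (b). Thus

$$X_{k+1}=T_{v_k}(X_k),\qquad v_{k+1}=v_k+L(v_k)\,e_{v_k}(X_k), \tag{2.14}$$

where $T_v(X)$ and $e_v(X)$ are jointly continuous near the four points $\bar X_j$. By (a)–(c), on a fixed neighbourhood of these points they differ from $T(X)$ and the model step $e(X)$ by $O(\nu)$, uniformly in $v$.

Let $\mathcal K$ be the set of sequences $\xi=(\xi_k)_{k\ge1}$ in $R^4$ with $\sup_k\|\xi_k\|\le\varrho$. It is convex and compact in the product topology. For $\xi\in\mathcal K$ put $X_k=\bar X_k+\xi_k$, and define $v_k$ by the second equation of (2.14). If $\varrho$ and $\nu$ are small, Lemma 2.4(2), (a) and (b) give (2.13) and $v_k\in(0,2v_1]$ by induction. Define

$$r_k(\xi)=T_{v_k}(\bar X_k+\xi_k)-\bar X_{k+1}-T'(\bar X_k)\xi_k=O(\varrho^2+\nu).$$

Each $r_k$ is a continuous function of $\xi_1,\dots,\xi_k$.

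By Lemma 2.4(3), for bounded $(r_k)$ the periodic linear system $\xi_{k+1}=T'(\bar X_k)\xi_k+r_k$ has a solution $\xi_k=\sum_jG_{kj}r_j$, where $\|G_{kj}\|$ decays geometrically in $|k-j|$. It is obtained by summing the stable components forwards and the unstable components backwards. Choose $\varrho$ small and then $\nu$ small. The map

$$\xi\mapsto\Big(\sum_jG_{kj}r_j(\xi)\Big)_{k\ge1}$$

sends $\mathcal K$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point, which solves (2.14).

On the cycle, the ratio of the decrease to $\delta_j$ is $1-\sigma_j/(2\delta_j)=1/2$. For small $\varrho$ and $\nu$, the corresponding ratio along our solution lies in $(\alpha_1,\alpha_2)$, so every unit step is accepted. The bounds on $u_k$ and $B_1$ follow from $\|X_k-\bar X_k\|\le\varrho$. $\square$

To build objective functions, let $\chi(u)=\Phi(u)-u^2$, which has compact support. Fix a smooth $\vartheta:R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Let $c(v)$ be one of $1$, $\vartheta(v/v_0)$ and $1-\vartheta(v/v_0)$, where $v_0>0$, and define

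$$\Pi(u,v)=c(v)E(v)\chi(u/A(v))\quad(v>0),\qquad\Pi(u,v)=0\quad(v\le0).$$

If $A$ and $E$ are constant multiples of powers of $v$, then for $v>0$

$$\partial_u^2\Pi=cEA^{-2}\big(\Phi''(u/A)-2\big),\qquad\partial_u^i\partial_v^j\Pi=O(EA^{-i}v^{-j}). \tag{2.15}$$

The implied constants depend only on $i,j$ and the exponents, and not on $v_0$. Note that $2(1-c)+c\,\Phi''$ lies between two absolute positive constants.

**Theorem 2.3.** *There is $C=C(\alpha_1,\alpha_2)$ such that the following holds for every $\kappa\ge C$ and every integer $k_0\ge1$. There are $f\in C^\infty(R^2)$ satisfying Assumption A with $M/m=\kappa$, a point $x_1$, and a matrix $B_1$ with $C^{-1}MI\preceq B_1\preceq CMI$, such that from these initial data:*

(1) *Algorithm (CP) accepts $\lambda_k=1$ and has $t_k\ge\frac12\exp(-Ck/\kappa)\,t_1$ for all $k\le k_0$;*

(2) *BFGS and Algorithm (CP′) have $t_{k+1}\le\varepsilon t_1$ for all $\varepsilon\in(0,1)$ and $k\ge C\log(\kappa/\varepsilon)$.*

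*Proof.* Take $\nu$ from Lemma 2.5 and a small $\eta>0$. Put

$$A=\nu\eta v,\qquad L=\eta v,\qquad E=\eta v^2,\qquad f=\frac{u^2}{\nu^2\eta}+\frac{v^2}2+\Pi.$$

First let $c=1$. Up to an additive constant,

$$F_v(U,V)=U^2+V+\tfrac12\eta V^2+(1+\eta V)^2\chi\Big(\frac U{1+\eta V}\Big).$$

So Lemma 2.5 applies with $v_1=1$ when $\eta$ is small. The resulting run has $v_k^2\ge(1-4\eta)^k$ and $f(x_k)=v_k^2(\frac12+O(\eta))$. Therefore

$$f(x_k)\ge\tfrac12\exp(-8\eta k)f(x_1). \tag{2.16}$$

Now let $c=1-\vartheta(v/v_0)$ with $v_0<\min_{k\le k_0+1}v_k$. This leaves the first $k_0$ iterations unchanged and makes $f$ smooth on $R^2$. With $W_0=\operatorname{diag}(1/(\nu^2\eta),1)$, (2.15) gives

$$W_0^{-1/2}\,\nabla^2f\,W_0^{-1/2}=\operatorname{diag}\big(2(1-c)+c\,\Phi'',\ 1\big)+O(\sqrt\eta).$$

Hence $C_0^{-1}W_0\preceq\nabla^2f\preceq C_0W_0$ for small $\eta$, with an absolute constant $C_0$. The minimizer is the origin, and $f(0)=0$.

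Assumption A holds with $m=1/C_0$ and $M=C_0/(\nu^2\eta)$, so we choose $\eta=C_0^2/(\nu^2\kappa)$. Then (2.16) gives (1). By Lemma 2.5, $B_1$ is comparable to $\operatorname{diag}(1/(\nu^2\eta),1/\eta)$, and hence to $MI$. Finally, Assumption B holds with $W(t)=C_0W_0$ and $K=8C_0^2$. Theorem 2.1, with $\beta=O(\kappa)$, gives (2). $\square$

For a given $\varepsilon\le1/4$ and sufficiently large $k_0$, Algorithm (CP) thus needs $\Omega(\kappa\log(1/\varepsilon))$ iterations, which matches Theorem 2.2. The Lipschitz constant of the Hessian depends on $\kappa$ and $k_0$, and each of these runs is eventually superlinear, as [6] requires. If the Hessian is allowed to be singular at the minimizer alone, the slow phase can last forever.

**Theorem 2.4.** *Let $l\ge2$ be an integer and let $q>l-1$. There is a convex function $f\in C^l(R^2)$, with bounded level sets, a unique minimizer $x_*$ and a positive definite Hessian at every $x\ne x_*$, such that for all $0<\alpha_1<1/2<\alpha_2<1$:*

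(1) *BFGS and Algorithm (CP′) converge R-linearly to $x_*$ from every $x_1$ and every positive definite $B_1$;*

(2) *for some $x_1$ and $B_1$, Algorithm (CP) accepts $\lambda_k=1$ at every iteration, and there are constants $C_1,C_2>0$ such that*

$$C_1k^{-q}\le f(x_k)-f(x_*)\le C_2k^{-q}\qquad\text{for all }k\ge1.$$

*In particular, the exponent of $k$ in the first bound of Theorem 2.2 cannot be improved.*

*Proof.* Choose $\omega\ge3$ so large that $N:=(2\omega-4)q>2(l-1)\omega$. Then $N>l\omega\ge2\omega$. Let $f_0(0)=0$, and for $(u,v)\ne0$ let $f_0(u,v)$ be the positive root $t$ of

$$\Xi(u,v,t):=u^2t^{-2\omega/N}+v^2t^{-2/N}=1.$$

Since $\Xi_t<0$, the function $f_0$ is smooth away from the origin. Also $f_0(\tau^\omega u,\tau v)=\tau^Nf_0(u,v)$ for $\tau>0$.

For $0<a<1$, the second derivative of $u^2t^{-a}$ in the direction $(\dot u,\dot t)$ is

$$2t^{-a}(\dot u-au\dot t/t)^2+a(1-a)u^2t^{-a-2}\dot t^2.$$

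Hence $\nabla^2\Xi$ is positive definite when $(u,v)\ne0$. Differentiating $\Xi(x,f_0(x))=1$ twice and using $\Xi_t<0$, we find that $\nabla^2f_0(x)$ is positive definite for $x\ne0$.

Put $\rho=f_0^{1/N}$ and $W_0(t)=\operatorname{diag}(t^{1-2\omega/N},t^{1-2/N})$. By homogeneity,

$$W_0(f_0)^{-1/2}\,\nabla^2f_0(u,v)\,W_0(f_0)^{-1/2}=\nabla^2f_0(u/\rho^\omega,v/\rho). \tag{2.17}$$

The point on the right lies on the unit circle, so these matrices lie between two positive multiples of $I$. For $v>0$ we also have

$$f_0(u,v)=v^Nf_0(u/v^\omega,1),\qquad f_0(\tau,1)=1+\tfrac N2\tau^2+O(\tau^4). \tag{2.18}$$

Define $f=f_0+\Pi$, with

$$A=v^{2\omega-2},\qquad L=\tfrac12v^{2\omega-3},\qquad E=\tfrac N2v^{N+2\omega-4},\qquad c=\vartheta(v/v_0).$$

The function $\Pi$ is supported in a cusp $|u|\le\text{const}\cdot v^{2\omega-2}$, $0\le v\le v_0$, so $f$ is smooth away from the origin. Near the origin, the derivatives of $f_0$ of order at most $l$ are $O(\rho^{N-l\omega})$. Those of $\Pi$ are

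$$O(EA^{-l})=O\big(v^{N-2(l-1)\omega+2l-4}\big).$$

Both exponents are positive, and so $f\in C^l(R^2)$.

As $v_0\to0$, we have $\rho/v\to1$ and $\Pi/f_0\to0$ uniformly in the cusp. There (2.15), (2.17) and (2.18) give

$$W_0(f_0)^{-1/2}\,\nabla^2f\,W_0(f_0)^{-1/2}=\operatorname{diag}\Big(\tfrac N2\big[2(1-c)+c\,\Phi''\big],\ N(N-1)\Big)+o(1).$$

Fix $v_0$ so small that $f_0/2\le f\le2f_0$ and these matrices are uniformly positive definite. Then $\nabla^2f(x)$ lies between two fixed positive multiples of $W_0(f(x))$ for all $x\ne0$. Thus $f$ is convex, its level sets are bounded, and its only minimizer is $0$. The function $f$ does not depend on $\alpha_1,\alpha_2$.

Let $W$ be a sufficiently large multiple of $W_0$. We have just verified part (i) of Assumption B. Part (ii) holds because $f(u,v)\le t$ implies $|u|\le(2t)^{\omega/N}$ and $|v|\le(2t)^{1/N}$. Part (iii) holds because both exponents in $W_0$ lie in $(0,1)$. Theorem 2.1 and these bounds on $u,v$ prove (1).

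To prove (2), note that $A/L$, $L/v$ and $A/v^\omega$ tend to zero with $v$, and that

$$Nv^{N-1}L=E=\tfrac N2v^{N-2\omega}A^2.$$

By (2.18), as $v\to0$ the gradient of $F_v$ converges uniformly on $[-4,4]^2$ to the gradient of $V+U^2+\chi(U)=V+\Phi(U)$. Hence Lemma 2.5 applies for all sufficiently small $v_1$.

By (2.13), the differences $v_{k+2}^{-(2\omega-4)}-v_k^{-(2\omega-4)}$, for odd $k$, lie between two positive constants, and $v_{k+1}/v_k\in[1,2]$. So $v_k$ is of exact order $k^{-1/(2\omega-4)}$. Since $|u_k|\le2A(v_k)$, the value $f(x_k)$ is of exact order $v_k^N$, that is, of exact order $k^{-q}$. $\square$

## References

[1] A. Asl, M.L. Overton, Analysis of limited-memory BFGS on a class of nonsmooth convex functions, *IMA J. Numer. Anal.*, **41** (2021), 1–27.

[2] M.C. Biggs, Minimization algorithms making use of non-quadratic properties of the objective function, *J. Inst. Math. Appl.*, **8** (1971), 315–327.

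[3] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, **26** (1989), 727–739.

[4] I.D. Coope, C.J. Price, A modified BFGS formula maintaining positive definiteness with Armijo-Goldstein steplengths, *J. Comput. Math.*, **13** (1995), 156–160.

[5] Y.H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.*, **13** (2002), 693–701.

[6] N.Y. Deng, Z.F. Li, Convergence properties of a modified BFGS algorithm for minimization with Armijo-Goldstein steplengths, *J. Comput. Math.*, **17** (1999), 645–652.

[7] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

[8] L. Ding, Q. Jin, J. Yang, B. Zhou, On the complexity of BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009, 2026.

[9] Q. Jin, R. Jiang, A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search, arXiv:2404.16731, 2024.

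[10] Q. Jin, A. Mokhtari, Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance, arXiv:2507.00361, 2025.

[11] W.F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, *Math. Program.*, **147** (2014), 253–276.

[12] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in *Nonlinear Programming*, SIAM-AMS Proceedings, **9** (1976), 53–72.

[13] M.J.D. Powell, A fast algorithm for nonlinearly constrained optimization calculations, in *Numerical Analysis*, Lecture Notes in Mathematics, **630**, Springer, 1978, 144–157.

[14] A. Rodomanov, Yu. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, *J. Optim. Theory Appl.*, **188** (2021), 744–769.

[15] Z. Wei, G. Li, L. Qi, New quasi-Newton methods for unconstrained optimization problems, *Appl. Math. Comput.*, **175** (2006), 1156–1188.

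[16] Y. Yuan, A modified BFGS algorithm for unconstrained optimization, *IMA J. Numer. Anal.*, **11** (1991), 325–332.

[17] J.Z. Zhang, N.Y. Deng, L.H. Chen, New quasi-Newton equation and related methods for unconstrained optimization, *J. Optim. Theory Appl.*, **102** (1999), 147–167.

[18] J.Z. Zhang, C.X. Xu, Properties and numerical performance of quasi-Newton methods with modified quasi-Newton equations, *J. Comput. Appl. Math.*, **137** (2001), 269–278.
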